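# Group-Strategyproof Cost Sharing for Connected Facility Location Games Without a Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known constant-factor cost sharing methods for connected facility location prescribe a root facility. We show that without a root, the largest fraction of the cost that deterministic, competitive, group-strategyproof mechanisms can guarantee for $n$ users is $\Theta(1/n)$. We use the standard model, in which users may refuse service and indifferent users may collude. The impossibility holds regardless of running time, on a cycle without opening costs and on a single edge with opening costs. A polynomial-time mechanism matches it up to a constant.

We also consider lotteries over mechanisms that always recover the fraction and are competitive in expectation for each fixed set of users. Their best guarantee is again $\Theta(1/n)$. It rises to $\Theta(1/\log n)$ in the rent-or-buy case with a fixed buying parameter $M$.

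**Keywords.** game theory, connected facility location problem, cost sharing mechanism, group-strategyproofness, lower bounds

## 1 Introduction

Let $U$ be a set of $n$ users who are interested in a common network. User $j$ has a private utility $u_j$ and submits a bid. A *cost sharing mechanism* selects a set $Q\subseteq U$, builds a solution of cost $C(Q)$ for it, and charges each $j\in Q$ a share $\xi_j(Q)$. The *benefit* of $j$ is $u_j-\xi_j(Q)$ if she is served, and zero otherwise. The mechanism is *group-strategyproof* if no coalition can, by misreporting, raise the benefit of one member without lowering that of another.

Write $\xi(Q)=\sum_{j\in Q}\xi_j(Q)$, and let $C^*(Q)$ be the optimal cost of serving $Q$. A mechanism has *factor* $\beta$ if
$$C(Q)\le \xi(Q)\le \beta\, C^*(Q)\qquad\text{for all } Q\subseteq U. \tag{1}$$
After rescaling, this says that the shares are *competitive*, i.e., sum to at most $C^*(Q)$, and recover a $1/\beta$-fraction of the cost. The usual route to such a mechanism, due to Moulin and Shenker [11], is to find *cross-monotonic* shares, which never go up when further users are served.

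Leonardi and Schäfer [9] followed this route to obtain factor 30 for connected facility location. For single-source rent-or-buy, Pál and Tardos [12] obtained factor 15. Sharing an expected cost improves this to $4+\varepsilon$ with high probability [9], and to 4.6 in polynomial time [3]. Cross-monotonic shares cannot beat factor 3 for facility location [5] or factor 2 for Steiner trees [8].

All these upper bounds use a fixed root. In [9], connected facility location is defined without one, and a root is then assumed on the grounds that all candidates can be tried. This is valid when a single set $Q$ is to be served. In the game, however, the best root depends on $Q$. If facilities are free, a lone user costs nothing, so competitive cross-monotonic shares must all vanish. We ask how much can be recovered by group-strategyproof mechanisms of any kind.

**Contributions of this Paper.** We determine the best worst-case factor for the games without a root. The last column refers to *lotteries*: random choices of a group-strategyproof mechanism that never run a deficit and satisfy the upper bound in (1) in expectation for each fixed $Q$.

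| | fixed root (known) | no root, deterministic | no root, lotteries |
|---|---|---|---|
| rent-or-buy | $O(1)$ | $\Theta(n)$ | $\Theta(\log n)$ for fixed $M$ |
| connected facility location | $O(1)$ | $\Theta(n)$ | $\Theta(n)$ |

The linear bounds hold for every value of the buying parameter $M>1$. We prove lower bounds of $\lceil n/2\rceil-1$ on a cycle (Theorem 1) and, for even $n$, of $n/2$ on an edge with opening costs (Theorem 4). We achieve $9n$ in polynomial time (Theorem 5). Thus the results of [9] stand for a fixed root, but no sublinear factor survives its removal.

For rent-or-buy with fixed $M$ and users at distinct locations, we also determine the best factor of *every instance* up to a constant (Theorem 2). It measures how well the users can be arranged in a linear order. On a line it is constant, although cross-monotonic shares recover nothing there.

The closest earlier work is by Pountourakis and Vidali [13], who characterized group-strategyproof mechanisms, extending a necessary condition from [5]. They showed that no bounded factor is possible for a family of non-monotone cost functions on three users. They left open how to use the characterization for specific problems. It is the tool behind our lower bounds. We know of no earlier super-constant lower bound on the factor of all group-strategyproof mechanisms in a network design game.

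## 2 Problem Definitions

An instance of *connected facility location* (*CFL*) consists of a connected graph $G=(V,E)$ with non-negative edge costs, facilities $\mathcal F\subseteq V$ with opening costs $f_i\ge0$, users located at vertices, and a parameter $M>1$. Several users may share a vertex; equivalently, they are attached to it by edges of cost zero. Let $c(\cdot,\cdot)$ denote shortest path distance. A solution for a nonempty set $Q$ opens facilities $F\subseteq\mathcal F$ and joins them by a tree $T$, at cost
$$\sum_{i\in F}f_i+\sum_{j\in Q}c(j,F)+M\cdot c(T).$$
No facility is prescribed, and $C^*(\emptyset)=0$. *Rent-or-buy* is the case in which $\mathcal F=V$ and all $f_i=0$.

The function $C^*$ is non-decreasing. The tree and the connection paths of a solution form a connected subgraph that spans $Q$. Hence $C^*(Q)\ge c(i,j)$ for all $i,j\in Q$, and a minimum spanning tree of $Q$ with respect to $c$ has length at most $2C^*(Q)$.

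**Mechanisms.** We use the model of [13]. Bids are real numbers, and payments are non-negative. A served user pays at most her bid, and an unserved user pays nothing. Every user has a bid that guarantees service. In particular, a negative bid refuses service, and every $Q\subseteq U$ is served for some bids. From now on, *mechanism* means a deterministic group-strategyproof mechanism in this model.

The model matters. Exact budget balance is possible if users cannot refuse free service [5], or if coalitions form only when every member gains strictly [10].

A *lottery* is a finite probability distribution over mechanisms, drawn independently of the bids. It has factor $\beta$ if, for each fixed $Q$, we have $\xi(Q)\ge C(Q)$ for every draw and $\mathbf E[\xi(Q)]\le\beta C^*(Q)$.

Our lower bounds use cost recovery only in the form $\xi(Q)\ge C^*(Q)$. The deterministic bounds therefore also cover shares that pay for a randomly constructed network, as in [9].

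**Necessary conditions.** The payments of a mechanism depend only on the served set [13], which justifies the notation $\xi_j(Q)$. We abbreviate $Q\cup\{i\}$ and $Q\setminus\{i\}$ by $Q+i$ and $Q-i$. For $L\subseteq H\subseteq U$ and $j\in H$, define
$$\xi^*_j(L,H)=\min\{\xi_j(S): L\subseteq S\subseteq H,\ j\in S\}.$$
By [13, Definition 4 and Theorem 1], every mechanism has the following properties for all $L\subseteq H\subseteq U$. The third is a special case of their condition (c).

* **(F1)** There is a set $S$ with $L\subseteq S\subseteq H$ such that $\xi_j(S)=\xi_j^*(L,H)$ for all $j\in S$.
* **(F2)** For each $i\in H\setminus L$, there is a set $S$ with $L+i\subseteq S\subseteq H$ such that $\xi_j(S)=\xi_j^*(L,H)$ for all $j\in S\setminus L$.
* **(F3)** Let $X\subseteq H$ and $L\setminus X=\{i\}$. If $\xi_j(X)<\xi_j^*(L,H)$ for some $j\in X$, then $\xi_i(X+i)=\xi_i^*(L,H)$.

We need a known consequence for two users (cf. [7, 13]): if $i$ raises the share of $j$, then $j$ has no effect on the share of $i$.

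**Lemma 1.** *Let $i,j\in Q$ be distinct. If $\xi_j(Q)>\xi_j(Q-i)$, then $\xi_i(Q)=\xi_i(Q-j)$.*

*Proof.* We have $\xi_j^*(Q-j,Q)=\xi_j(Q)$. So (F3), with $L=Q-j$, $H=Q$ and $X=Q-i$, gives $\xi_i(Q)\le\xi_i(Q-j)$. Suppose that this inequality is strict, and apply (F2) to $i$ with $L=Q-i-j$ and $H=Q$. The resulting set must be $Q$. Then $\xi_j(Q)\le\xi_j(Q-i)$, a contradiction. □

**Orders.** Given a linear order $\prec$ on $U$ and users $r\preceq k$, let
$$\Delta(r,k)=\Delta(k,r)=\max\{c(i,j): r\preceq i\preceq j\preceq k\}$$
be the diameter of the interval between them. It is at least $c(r,k)$, and it cannot decrease when the interval grows. We write $\min Q$ for the first user of $Q$, and $Q_{\succ r}$ for the users of $Q$ that come after $r$.

## 3 Rent-or-Buy Game

In this section we consider rent-or-buy instances in which distinct users are at positive distance. Here $C^*(\{j\})=0$ and $C^*(\{i,j\})=c(i,j)$.

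### 3.1 The Order of a Mechanism

We first show that a mechanism ranks the users, and that each pair pays for the whole interval between its members.

**Lemma 2.** *Suppose that a mechanism satisfies $\xi(\{j\})=0$ for all $j$, and $\xi(Q)\ge C^*(Q)$ whenever $|Q|\le3$. Then there is a linear order such that*
$$\xi(\{r,k\})\ge c(i,k)\qquad\text{whenever } r\preceq i\preceq k.$$
*In particular, $\xi(\{r,k\})\ge\Delta(r,k)/2$.*

*Proof.* In every pair, some user has a positive share. This exceeds her share when alone, so by Lemma 1 the other user pays zero. Write $i\to k$ if $k$ is the one who pays in $\{i,k\}$. Then $\xi_k(\{i,k\})\ge c(i,k)$. We claim that
$$r\to i\to k\quad\Longrightarrow\quad \xi_k(\{r,k\})\ge c(i,k). \tag{2}$$
Let $H=\{r,i,k\}$.

*Case 1: $\xi_i(H)>0$.* Take $L=\{i,k\}$. Since $\xi_i(L)=0$, the set given by (F1) is $L$. Thus $\xi_i^*(L,H)=0$ and $\xi_k^*(L,H)=\xi_k(L)\ge c(i,k)$. If $\xi_k(\{r,k\})<c(i,k)$, then (F3) with $X=\{r,k\}$ gives $\xi_i(H)=0$, a contradiction.

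*Case 2: $\xi_i(H)=0$.* Take $L=\{r,i\}$. Since $\xi_i(L)>0$, the set given by (F1) is $H$, and so $\xi_r(H)\le\xi_r(L)=0$. Hence $k$ alone pays for $H$, and $\xi_k(H)\ge c(i,k)$. As $\xi_i(H)\ne\xi_i(H-k)$, Lemma 1 implies $\xi_k(H)\le\xi_k(H-i)$. This proves (2).

By (2), $r\to i\to k$ implies $r\to k$. So $\to$ is a linear order. The first assertion is (2) for $r\prec i\prec k$, and it is immediate for $i\in\{r,k\}$. The second follows from the triangle inequality through $k$. □

### 3.2 Lower Bounds

Cycles are a classical obstacle to embeddings into trees [14]. An argument with antipodal points shows that they are also hard to order.

**Theorem 1.** *Consider rent-or-buy on a cycle with $n\ge3$ unit edges and one user at each vertex. For every $M>1$, every mechanism has factor at least $\lceil n/2\rceil-1$.*

*Proof.* A mechanism with finite factor $\beta$ satisfies the hypotheses of Lemma 2. Let $\prec$ be its order. Identify the users with $\mathbb Z_n$, and put $h=\lfloor n/2\rfloor$. Call $x$ *early* if $x\prec x+h$. The first user is early and the last is not. Hence there is an early user $x$ such that $y=x-1$ is not early.

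Let $x'=x+h$ and $y'=y+h$. Then $x\prec x'$, $y'\prec y$, and
$$c(x',y)=n-h-1=\lceil n/2\rceil-1>0.$$
If $x'\prec y$, take $(r,i,k)=(x,x',y)$. Otherwise take $(r,i,k)=(y',y,x')$. In both cases $r\prec i\prec k$, and $r$ and $k$ are adjacent. Therefore $\beta\ge\xi(\{r,k\})\ge c(i,k)=\lceil n/2\rceil-1$. □

The proof uses (1) only for sets of at most three users. By a union bound, it also applies to a randomly drawn mechanism that satisfies (1) for each $Q$ with probability greater than $1-n^{-3}$. For lotteries we turn to expanders, as is customary for metric embeddings.

**Lemma 3.** *For infinitely many $n$, there is a rent-or-buy instance on which, for every $M>1$, every lottery has factor $\Omega(\log n)$.*

*Proof.* For some constant $\eta>0$, there are arbitrarily large 3-regular graphs in which at least $\eta|X|$ edges leave each set $X$ of at most $n/2$ vertices [4]. Give the edges unit cost, and place one user at each vertex.

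Consider a lottery with factor $\beta$. Since $\mathbf E[\xi(\{j\})]=0$, Lemma 2 applies to every mechanism in its support. Fix one of them. Define the *span* of an edge as the difference between the positions of its ends in the order. Counting the edges that leave each prefix shows that the spans sum to at least
$$\eta\sum_{t=1}^{n-1}\min(t,n-t)=\eta n^2/4.$$
There are $3n/2$ edges, each of span less than $n$. So at least $\eta n/4-\frac32\sqrt n$ of them have span greater than $\sqrt n$.

Let $r\prec k$ be the ends of such an edge. A ball of radius $t$ contains at most $3\cdot2^t$ vertices. Thus some user in the interval from $r$ to $k$ has distance at least $\log_2(\sqrt n/3)$ from $k$. By Lemma 2, $\xi(\{r,k\})$ is at least this large. Summing over all edges and taking expectations gives, for large $n$,
$$\tfrac32 n\beta\ \ge\ \left(\tfrac14\eta n-\tfrac32\sqrt n\right)\log_2(\sqrt n/3).\qquad\square$$

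### 3.3 Group-Strategyproofness

Our mechanisms let the bids choose the root. This subsection does not depend on the cost function, and we use it again in Section 4.

Fix an order and *base prices* $\sigma_j\ge0$. Call shares $\xi$ *admissible* if they satisfy the following conditions.

* **(A1)** $\xi_j(Q)\ge\sigma_j$ for all $j\in Q$, with equality for $j=\min Q$.
* **(A2)** If $Q'\subseteq Q$ and $\min Q'=\min Q$, then $\xi_j(Q')\ge\xi_j(Q)$ for all $j\in Q'$.
* **(A3)** If $r\in U$ and $r\succeq\min Q$, then $\xi_j(Q)\ge\xi_j(Q_{\succ r}+r)$ for all $j\in Q_{\succ r}$.

In (A3), the user $r$ need not belong to $Q$. The following procedure combines one step of a sequential mechanism (cf. [7]) with the loop of Moulin and Shenker [11].

FIRSTROOT($b$):

1. Let $r$ be the first user whose bid satisfies $b_r>\sigma_r$. If there is none, serve nobody and stop.
2. Set $Q=U_{\succ r}+r$. While some $j\in Q$ has $b_j<\xi_j(Q)$, delete $j$ from $Q$.
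3. Serve $Q$, and charge the shares $\xi_j(Q)$.

By (A1), the root $r$ is never deleted. Nobody pays more than her bid, and a user who bids more than all her possible shares is served.

**Lemma 4.** *For admissible shares,* FIRSTROOT *is group-strategyproof.*

*Proof.* Call a set $X$ *affordable* if $u_j\ge\xi_j(X)$ for all $j\in X$. Let $S$ be the outcome for truthful bids. Suppose that a coalition deviates, obtains the outcome $S'$, and leaves none of its members worse off. Then $S'$ is affordable, because members have non-negative benefit and all other users bid truthfully. We show that nobody gains.

If $S=\emptyset$, then $u_j\le\sigma_j$ for all $j$, and (A1) rules out a positive benefit. Otherwise, let $r=\min S$. The users before $r$ cannot gain for the same reason. User $r$ already has her largest possible benefit, $u_r-\sigma_r>0$.

Next, $S'$ is nonempty and $\min S'\preceq r$. Indeed, if $r$ is in the coalition, she must still be served. If she is not, her bid still exceeds $\sigma_r$. By (A1) and (A3), the set $X=S'_{\succ r}+r$ is affordable. By (A2), the truthful run never deletes a member of $X$, so $X\subseteq S$. Every $j\in S'_{\succ r}$ is therefore served in $S$, and
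$$\xi_j(S)\le\xi_j(X)\le\xi_j(S').\qquad\square$$

### 3.4 Cost Shares

We apply the shares of Jain and Vazirani [6] to the path that visits $Q$ in order, with edge lengths $\Delta$. Let $Q=\{q_1\prec\dots\prec q_\ell\}$. At time $t\ge0$, cut this sequence wherever $\Delta(q_a,q_{a+1})>t$, and call the pieces *blocks*. A block is *active* if it does not contain $q_1$. Let $\gamma_j(t)=1/|B|$ if $j$ lies in an active block $B$, and $\gamma_j(t)=0$ otherwise. Define
$$\xi_j(Q)=M\int_0^\infty\gamma_j(t)\,dt. \tag{3}$$

**Lemma 5.** *The shares (3) are admissible with base prices zero.*

*Proof.* Condition (A1) is clear. For the other two, fix a time $t$.

For (A2), suppose that two consecutive users of $Q'$ satisfy $\Delta\le t$. Then so do all consecutive pairs of $Q$ between them. Each block of $Q'$ is thus contained in a block of $Q$. If the block of $j$ in $Q$ is active, then her block in $Q'$ is active and no larger.

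For (A3), let $k=\min Q_{\succ r}$, and let $p$ be her predecessor in $Q$. Since $p\preceq r$, we have $\Delta(r,k)\le\Delta(p,k)$. Hence every active block of $Q_{\succ r}+r$ is also an active block of $Q$. □

### 3.5 Competitiveness and Cost Recovery

To serve $Q$, we open a facility at each of its users and connect consecutive users by shortest paths.

**Lemma 6.** *For every spanning tree $T$ of the complete graph on $Q$, the shares (3) satisfy*
$$C(Q)\le\xi(Q)\le M\sum_{\{i,j\}\in T}\Delta(i,j).$$

*Proof.* Let $a(t)$ be the number of active blocks at time $t$. It equals the number of cuts, so
$$\xi(Q)=M\int_0^\infty a(t)\,dt=M\sum_{p=1}^{\ell-1}\Delta(q_p,q_{p+1})\ge C(Q).$$
Two users with $\Delta(i,j)\le t$ lie in the same block. Since $T$ connects all $a(t)+1$ blocks, at least $a(t)$ of its edges have $\Delta>t$. Integrating over $t$ gives the upper bound. □

Define
$$\lambda=\min_{\prec}\ \max_{i\ne j}\frac{\Delta(i,j)}{c(i,j)},\qquad \bar\lambda=\min_{\mu}\ \max_{i\ne j}\frac{\mathbf E_{\prec\sim\mu}[\Delta(i,j)]}{c(i,j)},$$
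where $\mu$ ranges over distributions on orders. The metrics with $\lambda=1$ are known in seriation as Robinson metrics [15]. They include all subsets of a line and all ultrametrics.

**Theorem 2.** *For every rent-or-buy instance with at least two users, all at positive distance from each other, the best factor of a mechanism lies between $\lambda/2$ and $2M\lambda$. The best factor of a lottery lies between $\bar\lambda/2$ and $2M\bar\lambda$.*

*Proof.* For a mechanism with factor $\beta$, Lemma 2 gives an order with $\Delta(i,j)\le2\xi(\{i,j\})\le2\beta c(i,j)$. Conversely, take an order that attains $\lambda$, and run FIRSTROOT with the shares (3). Lemmas 4–6, with $T$ a minimum spanning tree of $Q$ under $c$, give $\xi(Q)\le M\lambda\, c(T)\le2M\lambda\, C^*(Q)$.

For lotteries, take expectations in both arguments. Note that $T$ does not depend on the order. □

**Theorem 3.** *For rent-or-buy, a lottery with factor $O(M\log n)$ can be sampled and run in polynomial time. For fixed $M$, this is optimal in the worst case, up to a constant.*

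*Proof.* Fakcharoenphol, Rao and Talwar [2] sample in polynomial time an ultrametric $w\ge c$ on the users with $\mathbf E[w(i,j)]=O(\log n)\,c(i,j)$. Order the users depth-first in the tree of $w$. Every ball of $w$ is then an interval, so $\Delta(i,j)\le w(i,j)$. Lemmas 4–6 give the upper bound as in Theorem 2. These lemmas also allow users at distance zero, whom we place consecutively. The lower bound is Lemma 3. □

## 4 Connected Facility Location Game

Opening costs create a second obstacle, which appears on a single edge and which lotteries do not remove. Roughly, a user whose presence makes service expensive for a distant user cannot be given a discount on her own facility.

### 4.1 Lower Bound

Let $n=2m$, $\delta=1/(m+2)$ and $\varepsilon=\delta^5$. The graph is one edge of cost 1. Each end is a facility with opening cost $\varepsilon$ and holds $m$ users. Call the two groups $A$ and $B$. A nonempty set is *one-sided* if it is contained in $A$ or in $B$. Its optimal cost is then $\varepsilon$. Every set that meets both groups costs at least 1.

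**Lemma 7.** *Suppose that a mechanism satisfies $\xi(Q)\ge C^*(Q)$ for all $Q$, and $\xi(Q)\le\delta$ for all one-sided $Q$ with $|Q|\le2$. Then $\xi(A)\ge m\varepsilon$ or $\xi(B)\ge m\varepsilon$.*

*Proof.* For users $i,j$ on opposite sides, write $i\to j$ if $\xi_j(\{i,j\})>\delta$. Since $1>2\delta$, every such pair has an arc in at least one direction. If $i\to j$, then Lemma 1 gives
$$\xi_i(\{i,j\})=\xi_i(\{i\})\in[\varepsilon,\delta]. \tag{4}$$
If some user of $A$ has no outgoing arc, then every user of $B$ has one. By symmetry, we may therefore assume that every user of $A$ has an outgoing arc.

Fix $a\in A$ and an arc $a\to b$. It suffices to prove $\xi_a(A)\ge\varepsilon$. Let $L=\{a,b\}$ and $H=A+b$.

*Step 1: $\xi_b^*(L,H)>\delta$.* Let $S$ be the set given by (F1), so that $\xi_b^*(L,H)=\xi_b(S)$. If every user of $S-b$ pays at most $\delta$ in $S$, then $\xi_b(S)\ge1-m\delta=2\delta$.

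Otherwise, some $a'\in S-b$ pays more than $\delta$ in $S$. We have $a'\ne a$, because $\xi_a(S)\le\xi_a(L)\le\delta$. For $L'=\{a,a',b\}$ we obtain
$$\xi_{a'}(L')\ \ge\ \xi^*_{a'}(L',H)\ \ge\ \xi^*_{a'}(L,H)\ >\ \delta\ \ge\ \xi_{a'}(\{a,a'\}).$$
Lemma 1 now gives $\xi_b(L')=\xi_b(L)>\delta$. Property (F3), applied to $(L',H)$ with $X=\{a,a'\}$, gives $\xi_b(L')=\xi_b^*(L',H)$. Since $L'\subseteq S\subseteq H$, it follows that $\xi_b(S)\ge\xi_b(L')>\delta$.

*Step 2: $\xi_a^*(\{b\},H)\ge\varepsilon$.* By Step 1, $\xi_b(\{b\})<\xi_b^*(L,H)$. Applying (F3) to $(L,H)$ with $X=\{b\}$ gives $\xi_a^*(L,H)=\xi_a(L)$, which is at least $\varepsilon$ by (4). By definition, $\xi_a^*(\{b\},H)=\xi_a^*(L,H)$.

*Step 3: $\xi_a(A)\ge\varepsilon$.* Suppose not. By Step 2, we can apply (F3) to $(\{b\},H)$ with $X=A$. This yields
$$\xi_b(H)=\xi_b^*(\{b\},H)\le\xi_b(\{b\})\le\delta,$$
contradicting Step 1. □

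**Theorem 4.** *For every even $n$ and every $M>1$, there is a CFL instance on a single edge on which every mechanism has factor at least $n/2$, and every lottery has factor at least $n/4$.*

*Proof.* A mechanism with factor $\beta<m$ charges every one-sided set at most $\beta\varepsilon<m\varepsilon\le\delta$. This contradicts Lemma 7.

Now suppose that a lottery has factor $\beta<m/2$. There are $m(m+1)$ one-sided sets of size at most two. By Markov's inequality and a union bound, the hypothesis of Lemma 7 fails with probability at most $m(m+1)\beta\varepsilon/\delta\le\delta$. When it holds, one group pays at least $m\varepsilon$ and the other at least $\varepsilon$. Hence
$$2\beta\varepsilon\ \ge\ \mathbf E[\xi(A)+\xi(B)]\ \ge\ (1-\delta)(m+1)\varepsilon\ \ge\ m\varepsilon,$$
a contradiction. □

### 4.2 Algorithm

We now give a mechanism for arbitrary CFL instances whose factor does not depend on $M$. We order the users by recursive cuts, each chosen so that few users lie just beyond it. Cuts of this kind are used by Abraham, Bartal and Neiman [1] for embeddings with scaling distortion.

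ORDER($X$):

1. Let $N=|X|$, and let $d$ be the diameter of $X$. If $d=0$, return any order.
2. Take two users of $X$ at distance $d$. Their open balls of radius $d/2$ are disjoint. Let $v$ be one of the two whose ball contains at most $N/2$ users of $X$.
3. Sort $X$ as $x_1,\dots,x_N$ by non-decreasing distance $t_q=c(v,x_q)$. Let $p\in\{1,\dots,N\}$ minimize $t_p-pd/(2N)$.
4. Let $Y=\{x_1,\dots,x_p\}$ and $Z=X\setminus Y$. Return ORDER($Y$) followed by ORDER($Z$).

Comparing $p$ with the index 1 gives $t_p\le(p-1)d/(2N)<d/2$. So $Y$ lies in the ball around $v$, and $1\le|Y|\le N/2$. In particular, the procedure runs in polynomial time.

We run FIRSTROOT with the order ORDER($U$) and with
$$\sigma_j=\min_{i\in\mathcal F}\big(f_i+c(j,i)\big)=C^*(\{j\}),\qquad \xi_j(Q)=\sigma_j+2\Delta(\min Q,\,j). \tag{5}$$
To serve $Q$, we open one facility that attains the minimum for $r=\min Q$, and connect all of $Q$ to it.

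### 4.3 Analysis

**Lemma 8.** *In the order* ORDER($X$)*, every $r\in X$ and every $s\ge0$ satisfy*
$$\sum_{j\in X_{\succ r}:\ c(r,j)\le s}\Delta(r,j)\le4|X|\,s.$$

*Proof.* We use induction on $N=|X|$. If $d=0$, the sum vanishes. If $r\in Z$, all later users lie in $Z$, and the induction hypothesis applies.

Let $r\in Y$. By induction, the users of $Y$ contribute at most $4|Y|s\le2Ns$. If $x_q\in Z$ and $c(r,x_q)\le s$, then the triangle inequality and the choice of $p$ give
$$s\ \ge\ t_q-t_p\ \ge\ (q-p)\,\frac{d}{2N}.$$
Thus at most $2Ns/d$ users of $Z$ occur in the sum. Each contributes at most $d$, which adds at most $2Ns$. □

**Lemma 9.** *The shares (5) are admissible, and $C(Q)\le\xi(Q)\le9n\,C^*(Q)$ for all $Q$.*

*Proof.* Condition (A1) holds because $\Delta(r,r)=0$. Condition (A2) holds with equality. Condition (A3) holds because a later root shrinks the interval in (5).

Let $Q\neq\emptyset$ and $r=\min Q$. The triangle inequality gives $\sigma_r\le\sigma_j+c(r,j)$. Therefore
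$$C(Q)\le\sigma_r+\sum_{j\in Q-r}\big(c(j,r)+\sigma_r\big)\le\sum_{j\in Q}\big(\sigma_j+2c(r,j)\big)\le\xi(Q).$$
For the upper bound, let $s=\max_{j\in Q}c(r,j)$. Both $s$ and every $\sigma_j$ with $j\in Q$ are at most $C^*(Q)$. By Lemma 8,
$$\xi(Q)\le n\,C^*(Q)+8ns\le9n\,C^*(Q).\qquad\square$$

Lemmas 4 and 9, together with Theorems 1 and 4, give our main result.

**Theorem 5.** *For every $M>1$, connected facility location without a root has a polynomial-time group-strategyproof mechanism with factor $9n$. In the model of Section 2, this is optimal in the worst case up to an absolute constant, even among lotteries. Among deterministic mechanisms, it is optimal in the same sense already for rent-or-buy.*
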